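\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\conv}{\operatorname{conv}}

\title{Maximal integral simplices with many integer points\\ in every facet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each facet of an integral maximal lattice-free simplex in $\R^d$ has an
integer point in its relative interior. Starting from a parity observation of
Andersen, Wagner and Weismantel, we ask how rich these $d+1$ sets of integer
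points can be at the same time. For every sufficiently large $d$, we construct
such a simplex in which the relative interior of every facet contains a
unimodular $(d-1)$-simplex dilated by a factor of at least $\sqrt d/60$. We
construct another one in which the interior integer points of every facet have
lattice width $\Omega(d)$.

If the facets are to contain unit cubes of dimensions $c_0,\dots,c_d$ in their
relative interiors, parity forces $\sum 2^{c_i}\le 2^d$. For $d\ge2$ we show
that this condition is sufficient for simplices with half-integral vertices,
and that $\sum 2^{c_i}\le 2^{d-1}$ is sufficient for integral ones. Finally, for
$d\ge4$, all facets of an integral maximal lattice-free simplex can have at
least $2^{2^{d-4}}$ interior integer points.
\end{abstract}

\section{Introduction}

A $d$-dimensional simplex in $\R^d$ is \emph{integral} if its vertices belong
to $\Z^d$, and \emph{lattice-free} if its interior misses $\Z^d$. For a facet
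$F$, let $X(F)$ be the set of integer points in the relative interior of $F$.
By a theorem of Lov\'asz \cite{lovasz}, a lattice-free simplex is maximal
among lattice-free convex sets exactly when $X(F)\ne\emptyset$ for all facets
$F$. In cutting plane theory, the sets $X(F)$ are the points that prevent a
cut from being strengthened by moving a facet.

Andersen, Wagner and Weismantel \cite{aww} classified the integral maximal
lattice-free simplices in dimension three. They conjectured that, up to
unimodular transformations, there are finitely many in each dimension. This was
proved in \cite{avww,nz}. Averkov, Kr\"umpelmann and Nill \cite{akn} later
found the sharp bound on the lattice diameter, and with it a bound on the total
number of integer points.

Our subject is a different part of \cite{aww}. In support of the conjecture,
its authors attach to every facet the dimension of a largest ``sublattice'' in
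its relative interior. They observe that the value $d-1$ occurs for at most one
facet \cite[Observation~3.1]{aww}, and take this as a sign that the sets $X(F)$
have little room for lattice structure. As $X(F)$ is finite, one has to say
which finite piece of a lattice is meant.

\begin{definition}
A facet $F$ \emph{holds} a set $M\subseteq\R^s$, $s\le d-1$, if some affine
unimodular transformation of $\R^d$ maps $M\times\{0\}$ into the relative
interior of $F$. The \emph{inner width} of $F$ is the minimum of
\[
\max_{x\in X(F)}c^Tx-\min_{x\in X(F)}c^Tx
\]
over all $c\in\Z^d$ for which $c^Tx$ is not constant on $F$.
\end{definition}

There are two natural choices for $M$. One is the simplex
$\Delta_s=\conv(0,e_1,\dots,e_s)$, which represents a lattice basis. The other
is the cube $[0,1]^s$. The proof in \cite{aww} counts parity classes and is
valid for cubes. We examine how much such a restriction can say under either
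choice.

For lattice bases the restriction disappears. In dimension $12$, and in every
sufficiently large dimension, all $d+1$ facets can hold $\Delta_{d-1}$. Then no
facet can be tilted without losing one of its interior integer points. For
large $d$, all facets can even hold $k\Delta_{d-1}$ with $k\ge\sqrt d/60$. In a
second family, all facets have inner width $\Omega(d)$. This order is best
possible by the linear flatness bound in the recent preprint \cite{wx}.

For cubes, the parity count gives Kraft's inequality from coding theory. We
show that it is the only obstruction for half-integral simplices, and the only
one up to a factor of two for integral simplices. The same construction gives
integral simplices whose \emph{poorest} facet has doubly exponentially many
interior integer points.

We do not know of earlier constructions with these properties. The standard
large examples have their vertices on the coordinate axes \cite{zpw,aww,av}.
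Such a simplex always has a facet with a single interior integer point, and at
most one of its sets $X(F)$ has dimension $d-1$. Simplices in which every
$X(F)$ is a single point were studied by Basu, Cornu\'ejols and K\"oppe
\cite{bck} in connection with lifting.

Section \ref{span} presents the results on lattice bases and inner width.
Section \ref{trees} treats cubes and the number of points. The construction
behind Section \ref{span} is carried out in Sections \ref{constr} and
\ref{facet}.

\section{Simplices with a lattice basis in every facet}\label{span}

We first record what cannot be achieved. Part (a) below is the parity argument
of \cite{aww}.

\begin{observation}\label{upper}
Let $S\subseteq\R^d$, $d\ge2$, be a maximal lattice-free simplex.
\begin{enumerate}[(a)]
\item If $F\ne F'$ are facets, no point of $X(F)$ is congruent modulo $2$ to a
point of $X(F')$.
\item If $d\ge4$ and every facet holds $k\Delta_{d-1}$, then $k<(d-1)/2$.
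\item With at most one exception, the inner widths of the facets do not exceed
the lattice width of $S$.
\end{enumerate}
\end{observation}

\begin{proof}
(a): The midpoint of two such points would be an interior integer point of $S$.

(b): For $k\ge(d-1)/2$, the simplex $k\Delta_{d-1}$ contains at least $2^{d-2}$
points of $\{0,1\}^{d-1}$. Then (a) gives $(d+1)2^{d-2}\le2^d$, so $d\le3$.

(c): A linear function attaining the lattice width of $S$ is constant on at
most one facet.
\end{proof}

The lattice width of a lattice-free simplex is $O(d\log d)$ by \cite{blps}, and
at most $2d$ by \cite{wx}. Hence neither of our two quantities can grow faster
than linearly on all facets. These bounds serve only for comparison and are not
used in the proofs.

\begin{theorem}\label{main}
For every sufficiently large $d$, the following exist in $\R^d$.
\begin{enumerate}[(a)]
\item An integral maximal lattice-free simplex all of whose facets hold
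$k\Delta_{d-1}$ for an integer $k\ge\sqrt d/60$.
\item An integral maximal lattice-free simplex all of whose facets hold
$\Delta_{d-1}$ and have inner width at least $d/34000$.
\end{enumerate}
\end{theorem}

We have not optimized the constants, and we do not know whether the order
$\sqrt d$ in (a) can be raised. Both parts come from one family of simplices.

\begin{proposition}\label{family}
There is an absolute constant $r_0$ with the following property. Let $p\ge11$ be
a prime, let $r\ge r_0$ be a power of $p$, and put $m=2pr$. If
$20m\le d+1\le rm$, then there is an integral maximal lattice-free simplex in
$\R^d$ each of whose facets holds $\lfloor p/9\rfloor\Delta_{d-1}$ and has inner
width at least $r/7$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
(a): Let $r=p$ be the largest prime with $40p^2\le d+1$. By the prime number
theorem, $p\sim\sqrt{d/40}$. For large $d$ we thus have $d+1\le2p^3=rm$. We also
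have $\lfloor p/9\rfloor\ge\sqrt d/60$, because $9\sqrt{40}<60$.

(b): Let $p=11$, and let $r$ be the power of $11$ with $440r\le d+1<4840r$. For
large $d$ we have $4840r\le22r^2=rm$. Moreover, $r/7>d/34000$.
\end{proof}

The proof of Proposition \ref{family} runs as follows. We keep the simplex
fixed and choose the lattice. The simplex will carry $m$ affine functions
which are integral on the lattice and have sum at most $2m-1$. At an interior
lattice point, each of them would be larger than $1$, and hence at least $2$.
So the simplex is lattice-free. The margin by which the lower bounds exceed $1$
is tiny, however, and on each facet it is lost for $r$ of the functions at
once. This leaves $r-1$ units to spare. Different facets affect almost disjoint
sets of functions. As a result, a step along a vector of a suitable basis of
the facet lattice uses only $O(r/p)$ of these units.

Changing the lattice also gives a small example which can be checked by hand.
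It comes from a linear code; for the use of codes in constructing lattice
simplices, see e.g.\ \cite{hig}.

\begin{example}
Let $\theta\in\F_{27}$ satisfy $\theta^3=\theta+1$. It has multiplicative order
$13$. Consider the $12$-dimensional simplex and the affine lattice
\begin{align*}
S&=\Big\{z\in\R_{\ge0}^{13}:\ \sum_{j=0}^{12}z_j=15\Big\},\\
\Lambda&=\Big\{z\in\Z^{13}:\ \sum_{j=0}^{12}z_j=15,\
\sum_{j=0}^{12}z_j\theta^j=0\Big\}.
\end{align*}
The vertices $15e_j$ lie in $\Lambda$. An interior lattice point would be of the
form $\one+e_a+e_b$. As $\sum_j\theta^j=0$, this would force $\theta^{a-b}=-1$,
which is impossible in a group of odd order.

The point $\one-e_0+e_a+e_b+e_c$ with $a,b,c\ge1$ is an interior lattice point
of the facet $z_0=0$ whenever $\theta^a+\theta^b+\theta^c=1$. This equation
holds for the triples
\begin{gather*}
(1,1,3),\ (3,3,9),\ (1,2,7),\ (3,7,12),\ (5,9,11),\ (1,11,4),\\
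(2,4,6),\ (3,6,8),\ (8,9,10),\ (1,9,9),\ (2,12,12),\ (4,4,5).
\end{gather*}
Consider $\Z^{12}$ modulo the twelve vectors $e_a+e_b+e_c$. Each of the first
nine relations eliminates its generator $e_c$. The last three become
$9e_1=6e_1+3e_2=6e_1+3e_5=0$. So the quotient has order $81$. All twelve
vectors have coordinate sum $3$, so their differences generate a subgroup of
index $27$ among the integer vectors of sum zero. The direction lattice of the
facet contains this subgroup. It also has index $27$, because the elements
$\theta^{j+1}-\theta^j$, $j=1,2,3$, span $\F_{27}$. The two lattices therefore
agree, and the facet holds $\Delta_{11}$. The cyclic shift of coordinates
preserves $S$ and $\Lambda$, so all $13$ facets hold $\Delta_{11}$.
\hfill$\diamond$
\end{example}

\section{Simplices from binary trees}\label{trees}

We turn to cubes and to the number of points. Take a rooted tree with $d$ inner
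nodes, each having a left and a right child. It has $d+1$ leaves. Give every
inner node $u$ a coordinate $x_u$ of $\R^d$ and a positive integer $N_u$. We
define integer affine functions $a_v$ and $z_v$ of $x$, starting with $a=1$ at
the root. For a child $v$ of $u$, put
\[
z_v=\begin{cases}x_u,&v\text{ the left child},\\
a_u-x_u,&v\text{ the right child},\end{cases}
\qquad
a_v=\begin{cases}z_v,&v\text{ a leaf},\\
a_u+N_uz_v,&v\text{ inner}.\end{cases}
\]
Let
\[
S=\{x\in\R^d:\ a_v(x)\ge0\text{ for all leaves }v\}.
\]
Write $\iota_u$ for the number of inner children of $u$. Let $M_u$ be the
product of $N_w+\iota_w$ over all proper ancestors $w$ of $u$.

A node with a leaf as a child performs the pyramid step that underlies the
simplices on the coordinate axes \cite{zpw,aww}. A node with two inner children
forms a dilated join. Related recursions are the coproduct of lattice-free sets
\cite{ab} and Delorme's gluing of numerical semigroups \cite{del}.

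\begin{lemma}\label{tree}
The set $S$ is a lattice-free simplex with facets $F_i=S\cap\{a_i=0\}$, one for
each leaf $i$.
\begin{enumerate}[(a)]
\item The vertices of $S$ are integral if $N_u$ divides $M_u$ for all $u$. They
lie in $\frac12\Z^d$ if $N_u=2$ for all $u$.
\item Fix a leaf $i$. At the inner nodes of the path from the root to $i$, set
$x_u=0$ where the path turns left and $x_u=1$ where it turns right. Choose the
other coordinates from the top down, subject to $1\le x_v\le a_v-1$. Then $x$
is in the relative interior of $F_i$. Throughout this process, an inner node
$v$ off the path with parent $u$ has $a_v\ge a_u+N_u$ and $a_u\ge1$.
\end{enumerate}
In particular, $S$ is maximal lattice-free.
\end{lemma}

\begin{proof}
The functions $z_v$ of the two children of $u$ add up to $a_u$. Hence
\begin{equation}\label{up}
(N_u+\iota_u)\,a_u=\sum_{v\text{ inner child}}a_v
+N_u\sum_{v\text{ leaf child}}a_v .
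\end{equation}
It follows that $1=\sum_i\mu_ia_i$, summed over the leaves, with all $\mu_i>0$.
It also follows that the values at the leaves determine all $a_u$, and hence
$x$. Thus $x\mapsto(\mu_ia_i)_i$ is an affine bijection onto the hyperplane of
coordinate sum $1$, and $S$ is a simplex with the stated facets.

Let $x\in\Z^d$. If an inner node $u$ has $a_u\le1$, then one of its children
has $z_v\le0$. This child has $a_v\le1$ if it is inner, and $a_v\le0$ if it is a
leaf. Descending from the root, we reach a leaf with $a_v\le0$. So $S$ is
lattice-free.

(a): At the vertex opposite to $F_i$, equation \eqref{up} gives $a_v=0$ off the
path to $i$, and $a_u=M_u$ at the inner nodes of the path. Hence $x_v=0$ off
the path. For $u$ on the path, the child $v$ off the path has $z_v=0$ or
$z_v=-M_u/N_u$. The coordinate $x_u$ equals $z_v$ or $M_u-z_v$.

(b): By induction, $a_u=1$ at the inner nodes of the path, and $a_i=0$. Every
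node $v$ off the path has $z_v\ge1$. This gives $a_v\ge1$ at the other leaves and
the stated inequalities at the inner nodes. In particular, the choice $x_v=1$ is
always allowed, so $X(F_i)\ne\emptyset$.
\end{proof}

\begin{theorem}\label{cubes}
Let $d\ge2$, and let $c_0,\dots,c_d$ be nonnegative integers. Call a maximal
lattice-free simplex in $\R^d$ a \emph{realization} if its $i$-th facet holds
$[0,1]^{c_i}$ for every $i$.
\begin{enumerate}[(a)]
\item A realization exists if and only if $\sum_i2^{c_i}\le2^d$. It can then be
chosen with vertices in $\frac12\Z^d$.
\item An integral realization exists if $\sum_i2^{c_i}\le2^{d-1}$.
\item No integral realization exists if $c_i=d-1$ for some $i$. In particular,
the bound $2^{d-1}$ in (b) cannot be replaced by $2^{d-1}+d$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Kraft's theorem \cite[Theorem~5.2.1]{ct}: if positive integers $L_i$
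satisfy $\sum_i2^{-L_i}\le1$, then there is a binary tree whose $i$-th leaf has
depth $L_i$. After suppressing nodes with one child, we get a tree as above in
which the $i$-th leaf has depth at most $L_i$. At least $d-L_i$ inner nodes
then lie off the path to this leaf.

(a): Necessity follows from Observation \ref{upper}(a). For sufficiency, take
$L_i=d-c_i$ and $N_u=2$ for all $u$. In Lemma \ref{tree}(b) we always have
$a_v\ge3$. So all coordinates off the path can vary independently in $[1,2]$.

(b): Take $L_i=d-1-c_i$. At the root $o$ put $N_o=1$. At all other inner nodes
put $N_u=1+\iota_o$, which is $2$ or $3$ and divides $M_u$. The simplex is
integral by Lemma \ref{tree}(a). In Lemma \ref{tree}(b) we have $a_v\ge3$ unless
$v$ is a child of the root. We fix this one coordinate at $1$, if it is
present, and let the other coordinates off the path vary in $[1,2]$.

(c): Suppose that $[0,1]^{d-1}\times\{0\}$ lies in the relative interior of a
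facet. Let $(v,t)\in\Z^{d-1}\times\Z$ be the opposite vertex, where we may
assume $t\ge1$. If $t=1$, the other facets have no interior integer points. If
$t\ge2$, choose $b\in\{0,\dots,t-1\}^{d-1}$ with $b\equiv-v\pmod t$. Then
\[
\frac1t\,(v,t)+\frac{t-1}t\,\Big(\frac b{t-1},0\Big)
\]
is an integer point in the interior of the simplex.
\end{proof}

For cubes, part (c) improves ``at most one facet'' in \cite{aww} to ``no
facet''. On the other hand, all facets can hold cubes of logarithmic
codimension. Indeed, let $d\ge3$ and consider the largest $c$ such that all
facets of some integral maximal lattice-free simplex in $\R^d$ hold $[0,1]^c$.
By (a) and (b),
\[
d-\lceil\log_2(d+1)\rceil-1\ \le\ c\ \le\ d-\lceil\log_2(d+1)\rceil .
\]
For $d=3$ the upper value is attained by the simplex $S_5$ of \cite{aww}, which
has two interior integer points in each facet.

Now let $\sigma_1=1$ and $\sigma_{j+1}=\sigma_j(\sigma_j+1)$. This is the sequence
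$1,2,6,42,1806,\dots$ which bounds the edges on the coordinate axes in
\cite[Theorem~3.1]{aww}. The numbers $\sigma_j+1$ form Sylvester's sequence.

\begin{theorem}\label{count}
Let $d\ge4$, and let $\nu(d)$ be the maximum of $\min_F|X(F)|$ over all integral
maximal lattice-free simplices in $\R^d$. Then
\[
2^{2^{d-4}}\le\sigma_{d-2}\le\nu(d)\le(\sigma_d+1)^d\le2^{d\,2^{d-1}}.
\]
In particular, $\log_2\log_2\nu(d)=d+O(\log d)$.
\end{theorem}

\begin{proof}
The outer inequalities follow from the recursion. The upper bound on $\nu(d)$
is known. By \cite[Theorem~2.9 and the remark after it]{akn}, an integral
lattice-free polytope has at most $(\sigma_d+1)^d$ integer points, provided that
its sum with any rational line through $0$ is not lattice-free. Maximality
ensures this.

For the lower bound, take a tree with inner nodes $u_1,\dots,u_{d-2},v',v''$ and
root $u_1$. For $j<d-2$, the children of $u_j$ are a leaf and $u_{j+1}$. The
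children of $u_{d-2}$ are $v'$ and $v''$, and each of these has two leaves as
children. Choose $N_u=M_u$ from the top down. Then the simplex is integral, and
$N_{u_j}=\sigma_j$.

The path to any leaf avoids some $v\in\{v',v''\}$. In Lemma \ref{tree}(b), set
all coordinates off the path other than $x_v$ equal to $1$. Then
$a_v\ge1+\sigma_{d-2}$. So each of the values $x_v=1,\dots,\sigma_{d-2}$ gives an
interior integer point of the facet.
\end{proof}

For instance, in dimension seven all eight facets can have at least $1806$
interior integer points.

\section{Details on the construction for Proposition \ref{family}}\label{constr}

Let $p$, $r=p^t$, $m=2pr$ and $d$ be as in Proposition \ref{family}. Put
\[
n=d+1,\qquad D=2m-1,\qquad K=D-r,\qquad q=2m^{11}.
\]
Note that $r\le m/22$ and $n\le m^2$. All constants in $O(\cdot)$ are absolute,
and $r$ is assumed to be large. We write $\|\cdot\|$ for the $\ell_1$-norm and
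$\one_C$ for the indicator vector of a set $C$.

\subsection*{I) Almost disjoint sets}

Let $V$ be the disjoint union of two copies $V_1,V_2$ of $\F_p^{t+1}$, so that
$|V|=m$. Let $V^+=V\cup\{*\}$, where $*$ is a new element. A \emph{cell} is a
subset of $V_1$ or $V_2$ which is an affine hyperplane or the graph of a
polynomial of degree at most two in $t$ variables. Graphs of polynomials are a
classical source of almost disjoint sets \cite{ks}.

Each cell has $r$ points. Each copy contains at least
$p^{\binom{t+2}2}\ge p^{2t+1}=rm/2$ cells. A nonzero polynomial of degree at most
two has at most $2p^{t-1}$ zeros in $\F_p^t$. A hyperplane which is not a graph
meets any other cell in at most $p^{t-1}$ points. Therefore
\begin{equation}\label{meet}
|C\cap C'|\le2r/p\qquad\text{for distinct cells }C,C'.
\end{equation}

\subsection*{II) The matrix}

We define a nonnegative integer matrix $U$ with rows indexed by $V^+$ and with
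$n$ columns $u_j$. Column $j$ has a cell $C_j$, an \emph{anchor} $w_j\in V^+$,
weights $\alpha_j,\omega_j$, and a denominator $\lambda_j$ dividing $q$. It is
given by
\[
u_j=\alpha_je_{w_j}+\omega_j\one_{C_j}+(D-\alpha_j-\omega_jr)\,e_* .
\]
Thus every column has sum $D$. There are five types of columns.
\begin{center}
\begin{tabular}{llcccc}
type & one column for each & $w_j$ & $\alpha_j$ & $\omega_j$ & $\lambda_j$\\ \hline
flat & hyperplane in $V_1$ or $V_2$ & $*$ & $0$ & $1$ & $q$\\
light & copy and $w\in V^+$ & $w$ & $1$ & $p$ & $q$\\
heavy & copy and $w\in V^+$ & $w$ & $K$ & $1$ & $q$\\
digit & $w\in V$ and level $s=1,\dots,11$ & $w$ & $\alpha_{w,s}$ & $1$ & $2m^s$\\
spare & remaining index & $*$ & $0$ & $1$ & $q$
\end{tabular}
\end{center}
Each copy has at most $m$ hyperplanes. So the first four types account for at
most $17m+4\le n$ columns.

We give the columns pairwise distinct cells. A flat column gets its hyperplane.
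The $m$ digit columns of level $1$ get the $m$ graphs of the polynomials
$x_1^2+(\text{affine function})$ in the two copies. These graphs cover every
point of $V$ exactly $r$ times. A light or heavy column gets an unused cell in
its own copy. All other columns get arbitrary unused cells. There are enough
cells, because $r$ is large and $n\le rm$.

It remains to choose the digits $\alpha_{w,s}$. Let $\xi^{\min}=(1/\lambda_j)_j$.
For $w\in V$, let $\varepsilon_w$ be the value of $(U\xi^{\min})_w$ when all
digits are zero. Level $1$ contributes exactly $r/(2m)$ to $\varepsilon_w$. All
other columns together contribute $O(1/m)$, and the flat ones contribute at
least $2/q$. Hence $\delta_w=1+1/q-\varepsilon_w$ is a multiple of $1/q$ with
$0<\delta_w<1-r/(2m)$. Expanding the fractional part of $2m\delta_w$ in base $m$,
we obtain integers $\alpha_{w,s}$ with
\[
\delta_w=\sum_{s=1}^{11}\frac{\alpha_{w,s}}{2m^s},\qquad
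0\le\alpha_{w,1}\le K,\qquad0\le\alpha_{w,s}<m\quad(s\ge2).
\]
With these digits, $\alpha_j+\omega_jr\le D$ for all $j$. So $U\ge0$, as required.
Moreover,
\begin{equation}\label{min}
(U\xi^{\min})_w=1+\frac1q\quad(w\in V),\qquad
(U\xi^{\min})_*=\frac12+O(1/m).
\end{equation}
To see the second equation, note that
$\sum_j1/\lambda_j=\frac12+\frac1{2m}+O(m^{-2})$. The entries of $U\xi^{\min}$
add up to $D$ times this number, which is $m+\frac12+O(1/m)$.

\subsection*{III) The simplex}

Let $S=\conv(e_1,\dots,e_n)\subseteq\R^n$ and
\[
\Lambda=\Big\{\xi\in\R^n:\ \sum_j\xi_j=1,\quad
\lambda_j\xi_j\in\Z\text{ for all }j,\quad U\xi\in\Z^{V^+}\Big\}.
\]
This is an affine lattice of dimension $d$ which contains the vertices of $S$.
After identifying $\Lambda$ with $\Z^d$, the simplex $S$ is integral.

Suppose that $\xi\in\Lambda$ has only positive coordinates. Then
$\xi\ge\xi^{\min}$. By \eqref{min} and integrality, $(U\xi)_w\ge2$ for all
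$w\in V$. But $U\xi$ is nonnegative and has coordinate sum $2m-1$. This
contradiction shows that $S$ is lattice-free.

\section{Details on the integer points in a facet}\label{facet}

Fix a facet $F=S\cap\{\xi_i=0\}$, and put $P=C_i$. By exchanging the names of
the copies, we may assume that $P\subseteq V_1$. We split the columns other than
$i$ into three sets:
\begin{itemize}
\item $T$ consists of the flat and light columns with cell in $V_2$;
\item $H$ consists of the heavy columns with cell in $V_2$;
\item $R$ consists of all others.
\end{itemize}
Let $l(w)\in T$ and $h(w)\in H$ be the light and the heavy column with anchor
$w$. Note that $|T|=O(m)$. For $v\in P$, the only nonzero entries of row $v$ in
$T\cup H$ are a $1$ in column $l(v)$ and a $K$ in column $h(v)$.

We shall solve equations $U\xi=z$ approximately with the columns in $H$, and
remove the rounding error with the columns in $T$. Vectors indexed by a set of
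columns are extended by zeros.

\subsection*{I) Exact solutions}

All columns of $U$ lie in the lattice
$G=\{y\in\Z^{V^+}:D\text{ divides }\sum_wy_w\}$.

\begin{lemma}\label{gen}
There is a homomorphism $\varphi:G\to\Z^T$ such that $U\varphi(y)=y$ and
$\|\varphi(y)\|=O(m^4)\|y\|$ for all $y\in G$.
\end{lemma}

\begin{proof}
Identify $G$ with $\Z^V\times\Z$ by $y\mapsto(y|_V,\sum_wy_w/D)$. This increases
norms by a factor of at most two, and $u_j$ becomes $(u_j|_V,1)$. It suffices to
write every unit vector as an integer combination of columns in $T$ of size
$O(m^4)$. Here the size is the norm of the coefficient vector.

Let $v\in V_2$ and $\mu=(r-1)/(p-1)$. There are $p\mu+1$ hyperplanes through $v$,
and every other point of $V_2$ lies on $\mu$ of them. Add their columns, and
subtract $\mu$ times the $p$ columns of a parallel class. This gives $(re_v,1)$
with size $O(r)$.

Next, for $w\in V^+$,
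\[
r\,u_{l(w)}-p\sum_{v\in C_{l(w)}}(re_v,1)=
\begin{cases}(re_w,\ r-pr),&w\in V,\\ (0,\ r-pr),&w=*.\end{cases}
\]
Taking differences gives $(re_w,0)$ for all $w\in V$ with size $O(m^2)$. We then
get $(0,1)=(re_v,1)-(re_v,0)$ with size $O(m^2)$ as well.

Finally, the columns $u_{l(v)}|_V$, $v\in V$, form a square matrix $L$ with
$L\equiv I\pmod p$. So $L$ is invertible modulo $r$. Given $w\in V$, choose
$a\in\{0,\dots,r-1\}^V$ and $b\in\Z^V$ with $La=e_w+rb$. Then $\|a\|\le mr$ and
$\|b\|\le(D\|a\|+1)/r=O(m^2)$. The identity
\[
(e_w,0)=\sum_{v\in V}a_vu_{l(v)}-\sum_{v\in V}b_v(re_v,0)-\|a\|\,(0,1)
\]
gives a combination of size $O(m^4)$.
\end{proof}

\subsection*{II) Solutions with controlled signs}

The columns $h(w)$, $w\in V^+$, form a square matrix $A=KI+B$. Here $B$ is a
$0/1$ matrix with column sums $r$. Thus $\|A\eta\|\ge(K-r)\|\eta\|$, and $A$ is
invertible. Since $|(B\eta)_w|\le\|\eta\|$, we have
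\begin{equation}\label{inv}
K(A^{-1}z)_w\ge z_w-\frac{\|z\|}{K-r}\quad(w\in V^+),\qquad
K(A^{-1}z)_v=z_v\quad(v\in P).
\end{equation}

For $z\in\frac1qG$, round each coordinate of $\eta=A^{-1}z$ down to a multiple of
$1/q$, and call the result $\bar\eta$. The error $z-A\bar\eta=A(\eta-\bar\eta)$ is
a nonnegative vector in $\frac1qG$ of norm $O(m^2/q)$. Define
$\psi(z)\in\frac1q\Z^{T\cup H}$ to be $\bar\eta$ on $H$ and
$\frac1q\varphi\big(q(z-A\bar\eta)\big)$ on $T$. Then $U\psi(z)=z$, and:
\begin{enumerate}[(P1)]
\item $\psi(z)_j=O(m^6/q)$ for $j\in T$.
\item $\psi(z)_{h(w)}\ge(A^{-1}z)_w-1/q$ for $w\in V^+$.
\item $\psi(z)_{l(v)}\ge0$ for $v\in P$, since this coordinate equals the
$v$-entry of the error.
\item $\psi(z)_{h(v)}\ge0$ for $v\in P$ with $z_v\ge0$, by \eqref{inv}.
\end{enumerate}

\subsection*{III) A base point and a lattice basis}

Let $y^0\in\Z^{V^+}$ have entries $1$ on $P$, entries $2$ on $V\setminus P$, and
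entry $r-1$ at $*$. Its coordinate sum is $D$. Put
$T_0=T\setminus\{l(v):v\in P\}$ and
\[
\zeta=\xi^{\min}-\frac{e_i}{\lambda_i}+\frac{m^8}q\one_{T_0},\qquad
z^0=y^0-U\zeta,\qquad \xi^0=\zeta+\psi(z^0).
\]
Then $U\xi^0=y^0$. As all columns of $U$ have sum $D$, the coordinates of $\xi^0$
add up to $1$. So $\xi^0\in\Lambda$, and $\xi^0_i=0$.

The vector $(m^8/q)U\one_{T_0}$ has norm $O(1/m)$ and vanishes on $P$. The vector
$u_i/\lambda_i$ is nonnegative, has norm less than $1$, and is at least $1/q$ on
$P$. Together with \eqref{min}, this gives
\begin{equation}\label{base}
\begin{aligned}
&z^0_v\ge0\quad(v\in P),&\qquad&z^0_w\ge1-O(1/m)\quad(w\in V\setminus P),\\
&z^0_*\ge r-2,&&\|z^0\|\le m+1.
\end{aligned}
\end{equation}

The direction lattice of $F$ is
\[
\Gamma=\Big\{\xi:\ \xi_i=0,\quad\sum_j\xi_j=0,\quad
\lambda_j\xi_j\in\Z\text{ for all }j,\quad U\xi\in\Z^{V^+}\Big\}.
\]
Let $\mathcal B$ consist of the following vectors.
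\begin{enumerate}[1)]
\item $f_j=e_j/\lambda_j+\psi(z^j)$ for $j\in R$, where
$z^j=e_{w_j}-e_*-u_j/\lambda_j$.
\item $g_w=\psi(e_w-e_*)$ for $w\in V$.
\item $g'_w=\frac1q\big(\varphi(u_{h(w)})-e_{h(w)}\big)$ for $w\in V^+$.
\item A basis of $\{\xi\in\frac1q\Z^T:U\xi=0\}$ whose members have norm
$O(m^6/q)$.
\end{enumerate}
A basis as in 4) exists for the following reason. The lattice is generated by
the vectors $\frac1q(e_j-\varphi(u_j))$, $j\in T$, which have norm $O(m^5/q)$. A
lattice of rank $\rho$ with $\rho$ independent vectors of norm at most $\beta$
has a basis of vectors of norm at most $\rho\beta$ \cite[Chapter~V]{cas}, and
here $\rho=O(m)$.

The matrix $U$ maps each member of $\mathcal B$ to an integer vector of sum
zero. Hence $\mathcal B\subseteq\Gamma$. We claim that $\mathcal B$ is a basis of
$\Gamma$. Given $\xi\in\Gamma$, the coordinates in $R$ determine unique integer
coefficients for the $f_j$. After these multiples are subtracted, the vector
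$U\xi$ determines unique integer coefficients for the $g_w$. After these are
subtracted too, the coordinates in $H$ determine those of the $g'_w$. What is
left lies in the lattice of 4). This proves the claim.

\subsection*{IV) Points in the relative interior}

We say that $f_j$ \emph{requires} the vectors $g_v$ with $v\in C_j\cap P$. For
$v\in P$, we say that $g'_v$ requires $g_v$. There are no other requirements. By
\eqref{meet}, each member of $\mathcal B$ requires at most $2r/p$ vectors.

\begin{lemma}\label{pos}
Let $\xi$ be the sum of $\xi^0$ and at most $r/3$ members of $\mathcal B$, counted
with repetition. Suppose that every vector required by a summand is itself a
summand. Then $\xi$ lies in the relative interior of $F$.
\end{lemma}

\begin{proof}
We have to show that $\xi_j>0$ for all $j\ne i$. Recall that
$\zeta_j\ge1/\lambda_j$ for these $j$.

\smallskip\noindent
\emph{1) $j\in R$.} Apart from $\zeta$, only $f_j$ contributes to $\xi_j$. Its
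contribution is positive.

\smallskip\noindent
\emph{2) $j\in T_0$.} The $j$-th coordinates of $\psi(z^0)$ and of all members of
$\mathcal B$ are $O(m^6/q)$. This follows from (P1), Lemma \ref{gen} and the
choice of the basis in 4). Hence $\xi_j\ge(m^8-O(m^7))/q>0$.

\smallskip\noindent
\emph{3) $j=l(v)$ with $v\in P$.} All values of $\psi$ contribute nonnegatively,
by (P3). The vector $g'_w$ contributes $(u_{h(w)})_v/q\ge0$. The basis vectors of
the fourth kind contribute $0$, since $l(v)$ is the only column in $T$ with a
nonzero entry in row $v$.

\smallskip\noindent
\emph{4) $j=h(v)$, where $v\in P$ and $g_v$ is not a summand.} Then $g'_v$ is not a
summand either, so the summands of the third and fourth kind contribute $0$.
Every summand $f_{j'}$ has $v\notin C_{j'}$, so $z^{j'}_v$ equals $0$ or
$1-\alpha_{j'}/\lambda_{j'}>0$. Also $z^0_v\ge0$ and $(e_w-e_*)_v\ge0$. By (P4),
all values of $\psi$ that occur contribute nonnegatively.

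\smallskip\noindent
\emph{5) $j=h(w)$, where $w\notin P$ or $g_w$ is a summand.} Let $z$ be the sum of
$z^0$ and the arguments of $\psi$ in all summands of the first and second kind.
For every column $j'$ we have $\|u_{j'}\|/\lambda_{j'}<1$ and
$\omega_{j'}/\lambda_{j'}\le1/(2m)$. So each of these arguments has norm at most
$3$, entry at least $-2$ at $*$, and entries at least $-1/(2m)$ on $V$. From
\eqref{base} we get $\|z\|\le m+r+1$ and
\[
z_w\ge1-\frac r{6m}-O(1/m)\quad\text{if }w\in V,\qquad
z_w\ge\frac r3-2\quad\text{if }w=*.
\]
For $w\in P$, the term $1$ comes from the summand $g_w$. In all cases
$z_w\ge0.9$. Since $r\le m/22$ and $m$ is large,
\[
\frac{\|z\|}{K-r}\le\frac{m+r+1}{2m-2r-1}\le0.6 .
\]
Thus $K(A^{-1}z)_w\ge0.3$ by \eqref{inv}. By (P2), each value of $\psi$ loses at
most $1/q$ through rounding. Each summand of the third or fourth kind
contributes at least $-1/q$. Therefore
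\[
\xi_{h(w)}\ge\frac{0.3}K-\frac{r/3+1}q>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{family}]
By Section \ref{constr}, the simplex $S$ is integral and lattice-free. By Lemma
\ref{pos}, the point $\xi^0$ belongs to $X(F)$. As $F$ was an arbitrary facet, $S$
is maximal.

For $b\in\mathcal B$, let $\hat b$ be the sum of $b$ and all vectors that it
requires. The vectors $g_v$ require nothing, so the vectors $\hat b$ again form a
basis of $\Gamma$. Each $\hat b$ has at most $1+2r/p\le3r/p$ summands. For
$k=\lfloor p/9\rfloor$, Lemma \ref{pos} therefore applies to all points
$\xi^0+k\hat b$. By convexity, $F$ holds $k\Delta_{d-1}$.

Finally, consider a nonzero homomorphism $\gamma:\Gamma\to\Z$. There is some
$b\in\mathcal B$ with $|\gamma(b)|\ge1$. By Lemma \ref{pos}, the set $X(F)$
contains the points
\[
\xi^0+(\hat b-b)+sb,\qquad s=0,1,\dots,\lfloor r/3\rfloor-2r/p .
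\]
Hence the inner width of $F$ is at least $r/3-1-2r/11$. For large $r$, this is at
least $r/7$.
\end{proof}

\end{document}
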